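# Optimal Parallel Belief Propagation on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gonzalez, Low and Guestrin showed that $p$ processors can compute a $\tau_\epsilon$-approximation of belief propagation on a chain of $n$ vertices in time $O(n/p+\tau_\epsilon)$, and that this is optimal. In this paper we determine the optimal running time on every graph. If the graph has edge set $E$ and cycle rank $c$, the optimum is
$$\Theta\left(\frac{|E|+c\,\tau_\epsilon}{p}+\tau_\epsilon\right),$$
with absolute constants and no assumption on degrees. A deterministic schedule attains this bound with the exact leading term $2|E|/p$, and a variant needs no knowledge of $\tau_\epsilon$. On every graph we exhibit a model for which the lower bound applies to the actual message error, even under adaptive scheduling. Finally, we determine the optimal time when each vertex has its own depth requirement.

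**Keywords:** Parallel Algorithms, Graphical Models, Belief Propagation, Scheduling, Cycle Rank

## 1. Introduction

Large graphical models are routinely processed on parallel hardware, and belief propagation is a common choice of inference algorithm for them. All of its messages can be recomputed at once, but doing so may be wasteful, since information crosses only one edge per update. It is therefore natural to ask how fast the best schedule can be.

Gonzalez et al. (2009a,b) answered this question for chains. They introduced the distance $\tau_\epsilon$ over which information must travel to make every message $\epsilon$-accurate, and gave a lower bound of $\Omega(n/p+\tau_\epsilon)$. Their main theorem states that the Splash algorithm meets this bound when its first Splashes are evenly spaced (Gonzalez et al., 2009b, Theorem 7.3). With random initialization their bound loses a factor $\log p$. Splash can be run on any graph, but these guarantees cover only chains.

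In this work we solve the scheduling problem for all graphs. The answer depends on one further parameter, the cycle rank $c$. Let $T(G,p,\tau)$ be the least time in which $p$ processors can carry information a distance $\tau$ to every message of $G$. For every $\tau\ge1$, up to the length of the longest path if $G$ is a forest, we prove
$$\max\left\{\frac{2|E|+c(\tau-1)}{p},\ \tau\right\}\ \le\ T(G,p,\tau)\ \le\ \left\lceil\frac{2|E|}{p}\right\rceil+(\tau-1)\left(10+\frac{12c}{p}\right). \tag{1.1}$$
Thus the chain bound extends to all trees. On a cyclic graph, each independent cycle costs $\Theta(1)$ further updates per unit of distance, whatever its length. Our contributions are:

- A lower bound that holds for every graph and every schedule (Theorem 4.3), and a version for the actual message error (Theorem 4.4).
- The StrandSweep schedule, which is always within a factor $22$ of optimal, and within a factor $1+o(1)$ when $(c+p)\tau=o(|E|)$ (Theorem 5.4).
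- The largest possible speedup over synchronous belief propagation on each graph, up to a constant factor (Corollary 5.5).
- A single schedule that is optimal up to a constant factor for all $\tau$ simultaneously (Theorem 5.6).
- Matching bounds for arbitrary vertex-dependent requirements, including single queries (Theorem 6.1).

## 2. Computational Model

We use the shared memory cost model of Gonzalez et al. (2009b, Sec. 3.3), in which one message update takes one unit of time. A *schedule* for $p$ processors is a sequence $U_1,U_2,\ldots$ of sets of at most $p$ messages. In *round* $t$, the messages in $U_t$ are recomputed from the values held at the end of round $t-1$. The running time is the number of rounds.

As in the analysis of chains, updates are undamped and the time spent choosing them is not counted. Our lower bounds therefore allow the schedule to depend arbitrarily on the model. The graph decomposition used by StrandSweep can be computed sequentially in linear time and does not depend on the factors.

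## 3. Graphical Models

Let $G=(V,E)$ be a finite simple graph with no isolated vertices. It may be a factor graph or the graph of a pairwise Markov random field. Its *cycle rank* is
$$c=c(G)=|E|-|V|+(\text{number of components of }G).$$
This is the least number of edges that together meet every cycle. In particular, passing to a subgraph cannot increase it.

### 3.1 Belief Propagation

Each edge $\{u,v\}$ gives two *arcs*, $(u,v)$ and $(v,u)$. Belief propagation (Pearl, 1988) keeps a normalized message $m_a$ on each arc $a$. An update of $a=(u,v)$ replaces $m_a$ by a fixed function of the messages on its *predecessors*
$$P(a)=\{(w,u):\{w,u\}\in E,\ w\neq v\}.$$
The belief at $v$ is a function of the messages entering $v$. Our scheduling results use only this dependency structure.

A *walk* of length $k\ge1$ is a sequence of arcs $(a_1,\ldots,a_k)$ with $a_i\in P(a_{i+1})$ for all $i<k$. Walks may repeat arcs but never backtrack. Let $D(G)$ be the supremum of their lengths. It is the length of the longest path if $G$ is a forest, and is infinite otherwise.

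### 3.2 Schedules for Belief Propagation

On a tree, the forward-backward algorithm parallelizes in time $O(|E|/p+D(G))$ by the principle of Brent (1974). This does not exploit $\tau_\epsilon$, which can be far smaller than $D(G)$. Aksenov et al. (2020) analyze relaxed priority schedulers on trees, chiefly with a single source of information, and bound the updates wasted by the relaxation.

On cyclic graphs, Elidan et al. (2006) give round-robin convergence bounds at least as good as the synchronous ones. Bayati et al. (2011) bound the depth of an asynchronous computation tree from below by counting updates of every edge. Guarantees of this kind use order $|E|\tau$ updates to reach depth $\tau$. We know of no earlier matching bounds for general graphs.

Logarithmic-time exact inference is possible at low treewidth if the model itself may be transformed (Pennock, 1998). Such transformations lie outside the message passing model considered here and in the analysis of Splash.

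A related problem arises for the Bellman–Ford algorithm, where a relaxation sequence must contain every *simple* path from a source (Eppstein, 2023). For that problem, Hu and Kozma (2024) show that the optimum on a given directed graph is NP-hard to approximate within $|V|^{1-\eta}$ for any $\eta>0$. For belief propagation, Eq. (1.1) gives the optimum within a constant factor by a closed formula.

## 4. $\tau_\epsilon$-Approximate Inference on Arbitrary Graphs

Gonzalez et al. (2009b) measure progress by *awareness*, and remark that computation trees (Weiss, 2000) extend their definition to cyclic graphs. We make this extension explicit.

**Definition 4.1 (Depth)** *A walk $(a_1,\ldots,a_k)$ is **traced** by time $t$ if there are rounds $t_1<\cdots<t_k\le t$ with $a_i\in U_{t_i}$. The **depth** $d_t(a)$ is the supremum of the integers $j\ge0$ such that every walk of length at most $j$ ending with $a$ is traced by time $t$.*

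On a chain, depth $\tau$ is their notion of $\tau$ left-awareness or right-awareness. In general, $d_t(a)$ is the distance from the root of the computation tree of $m_a$ to its nearest initial message, as the following recursion shows.

**Lemma 4.1 (Depth Recursion)** *Depths start at zero and never decrease. If $a\notin U_t$ then $d_t(a)=d_{t-1}(a)$. If $a\in U_t$ then, with $\min\emptyset=\infty$,*
$$d_t(a)=1+\min_{b\in P(a)}d_{t-1}(b). \tag{4.1}$$
*Moreover, at all times,*
$$d_t(a)\le 1+d_t(b)\quad\text{for every } b\in P(a). \tag{4.2}$$

**Proof** A traced walk remains traced, and a walk ending with $a$ can become traced only when $a$ is updated. If $a\in U_t$, the walk $(a)$ is traced by time $t$. A longer walk ending with $a$ is then traced by time $t$ exactly when the walk without its last arc is traced by time $t-1$. This gives Eq. (4.1). For Eq. (4.2), a walk of length less than $d_t(a)$ ending with $b$ is traced, because its extension by $a$ is traced. ■

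A schedule *reaches depth $\tau$* when every arc has depth at least $\tau$. We write $T(G,p,\tau)$ for the least number of rounds in which this can be done. In a forest, depth at least $D(G)$ is infinite depth, so it suffices to consider $\tau\le D(G)$.

**Definition 4.2 ($\tau_\epsilon$-Approximation)** *Fix a model, its initial messages, and a fixed point $m^*$. Let $\tau_\epsilon$ be the least $\tau\ge1$ such that, under every schedule, each message of depth at least $\tau$ satisfies $\|m_a-m_a^*\|_1\le\epsilon$. A schedule computes a $\tau_\epsilon$-approximation when it reaches depth $\tau_\epsilon$.*

By induction on Eq. (4.1), messages of infinite depth equal their fixed point values. Hence $\tau_\epsilon\le D(G)$ in a forest.

### 4.1 Bounding $\tau_\epsilon$ Under Contraction

On a cyclic graph, $\tau_\epsilon$ need not be finite. It is finite under the contraction assumption of Gonzalez et al. (2009b, Sec. 5.2), by the usual argument for asynchronous iterations (Bertsekas and Tsitsiklis, 1989).

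Suppose that, from any messages, one synchronous iteration multiplies the largest error $\max_a\|m_a-m_a^*\|_1$ by at most $\alpha\in(0,1)$. Apply this after replacing all messages outside $P(a)$ by their fixed point values. It follows that an update leaves $a$ with at most $\alpha$ times the largest error in $P(a)$. By induction, the error of $a$ is at most $2\alpha^{d_t(a)}$ under every schedule. Thus, for $\epsilon<2$,
$$\tau_\epsilon\le\left\lceil\frac{\log(2/\epsilon)}{\log(1/\alpha)}\right\rceil .$$

### 4.2 A Lower Bound for Every Graph

In a tree, an update can raise the depth of a message from zero to infinity. A cycle, in contrast, must pass through every intermediate depth. We define the *level* of an update to be the depth of its arc immediately afterwards.

**Lemma 4.2 (Cycles Cannot Skip a Level)** *Let $j\ge1$ be an integer. If an arc of a cycle $C$ has depth at least $j$, then some arc of $C$ has received an update of level exactly $j$.*

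**Proof** Orient $C$ in the direction of the given arc. Let $t$ be the first round after which some arc $a$ of the oriented cycle has depth at least $j$. Then $a\in U_t$, and the arc $b$ preceding $a$ on the cycle has $d_{t-1}(b)\le j-1$. Eq. (4.1) gives $d_t(a)\le j$. ■

**Theorem 4.3 (Cycle Rank Lower Bound)** *For every graph $G$, every $p\ge1$ and every integer $1\le\tau\le D(G)$,*
$$T(G,p,\tau)\ge\max\left\{\frac{2|E|+c(\tau-1)}{p},\ \tau\right\}.$$

**Proof** Consider a schedule that reaches depth $\tau$. For each $j\in\{1,\ldots,\tau-1\}$, Lemma 4.2 shows that the edges receiving an update of level $j$ meet every cycle. There are therefore at least $c$ updates of level $j$. In addition, each of the $2|E|$ arcs receives an update of level at least $\tau$. All these updates are distinct, and a round contains at most $p$ of them. Finally, $G$ has a walk of length $\tau$, and tracing it takes $\tau$ rounds. ■

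Counting one disjoint obstruction per level is in the style of the length–width inequality of Moore and Shannon (1956). See Jukna and Schnitger (2016) for a related lower bound on Bellman–Ford.

The coefficient of $c(\tau-1)$ cannot be increased. On a bipartite graph, one may alternate between updating all arcs leaving one side and all arcs leaving the other (Felzenszwalb and Huttenlocher, 2006). After $\tau+1$ such passes, or $2|E|+|E|(\tau-1)$ updates, every walk of length at most $\tau$ is traced. On $K_{k,k}$ we have $c/|E|=(k-1)^2/k^2\to1$.

Like the lower bound for chains, Theorem 4.3 concerns depth. On a particular model, a message can be accurate before it is deep. The next theorem, proved in Appendix A, shows that no scheduler can rely on this on any graph.

**Theorem 4.4 (Lower Bound for the Actual Error)** *On every graph $G$ there is a pairwise Ising model, with uniform initial messages, for which belief propagation is a contraction and the following holds. For all sufficiently small $\epsilon$ and all $p$, every schedule that brings all messages within $\epsilon$ of the fixed point takes time at least*
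$$\frac18\left(\frac{|E|+c\,\tau_\epsilon}{p}+\tau_\epsilon\right).$$

## 5. Optimal Parallel Scheduling on Arbitrary Graphs

In this section we develop the StrandSweep schedule (Alg. 1). It removes leaves for as long as doing so keeps all $p$ processors busy. The remaining graph consists of only $O(p+c)$ chains. We make the *last* message of each chain deep, at a cost of $O(\tau)$ updates per chain. One further pass then makes every message deep.

Leaf removal is the rake operation of Miller and Reif (1985), and splitting a graph into paths of degree-two vertices is standard. The division of the final pass into equal blocks follows ChainSplash (Gonzalez et al., 2009b), with overlaps as in fixed-lag smoothing.

### 5.1 Strands

An edge is *pendant* if it has an endpoint of degree one. Let $H$ be a subgraph of $G$ with fewer than $p$ pendant edges, and ignore its isolated vertices. The *junctions* of $H$ are its vertices of degree other than two, together with one chosen vertex in each component that is a cycle.

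A *strand* is a walk in $H$ from a junction to a junction with no junction in between. Strands are directed, and they partition the arcs of $H$. A strand is *live* if it ends at a vertex of degree at least two in $H$.

Let $(a_1,\ldots,a_\ell)$ be a strand. For $i\ge2$, the only predecessor of $a_i$ in $H$ is $a_{i-1}$. Every predecessor of $a_1$ in $H$ is the last arc of a live strand.

**Lemma 5.1 (Number of Strands)** *There are at most $3p+6c$ live strands.*

**Proof** The number of strands ending at a junction equals its degree in $H$. Consider a component $K$ of $H$. If $K$ is a path, it has no live strand. If $K$ is a cycle, it has two, and $c(K)=1$.

Otherwise, let $K$ have $\lambda$ leaves. Each lies on a different pendant edge. Since $\sum_{v\in K}(\deg v-2)=2c(K)-2$, the number of live strands in $K$ is
$$\sum_{\deg v\ge3}\deg v\ \le\ 3\sum_{\deg v\ge3}(\deg v-2)\ =\ 3\bigl(2c(K)-2+\lambda\bigr).$$
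Now sum over the components, using $c(H)\le c$ and the bound on pendant edges. ■

### 5.2 The StrandSweep Algorithm

Put $\sigma=\tau-1$. Phases 2 and 3 below are divided into *steps*. A step containing $x$ updates is executed in $\lceil x/p\rceil$ rounds, before the next step begins. From Phase 2 onward, $H$ denotes the graph left by Phase 1.

---

**Algorithm 1:** StrandSweep$(G,p,\tau)$

1. **Collect.** Set $H\leftarrow G$. While $H$ has at least $p$ pendant edges, choose $p$ of them. On each, call an endpoint of degree one the *child* and the other endpoint the *parent*. Update the $p$ child-to-parent arcs in one round, and delete these edges from $H$.
2. **Prime.** Each live strand $(a_1,\ldots,a_\ell)$ updates its last $\min(\ell,\sigma)$ arcs in order, one per step. All live strands proceed together.
3. **Circulate.** In step $s=1,\ldots,2\sigma$, each live strand with $\ell<\sigma$ and $\ell<s$ updates the arc $a_i$ with $i\equiv s\pmod\ell$.
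4. **Sweep.** List the arcs of $H$ strand by strand, each strand in order. Cut the list into at most $p$ consecutive blocks of at most $\lceil2|E(H)|/p\rceil$ arcs. Extend each block backwards by $\sigma$ entries, or to the start of the list. Each processor updates one extended block in order.
5. **Distribute.** Replay the rounds of Phase 1 in reverse order, updating the parent-to-child arcs.

---

If two processors request the same arc in one round of Phase 4, it is updated once.

**Lemma 5.2 (Collected Messages)** *After Phase 1, every child-to-parent arc has infinite depth. Every predecessor of an arc of $H$ either lies in $H$ or is a child-to-parent arc.*

**Proof** If an edge $\{w,u\}$ is chosen while $u$ still has another edge, then $w$ is its child. This proves the second statement. Now suppose $(u,v)$ is updated in Phase 1. All other edges at $u$ were deleted in earlier rounds, while $\{u,v\}$ was present. Hence all predecessors of $(u,v)$ are child-to-parent arcs updated earlier. The first statement follows by induction from Eq. (4.1). ■

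Lemmas 4.1 and 5.2 give two facts about a strand $(a_1,\ldots,a_\ell)$. Because depths never decrease, both hold regardless of any other updates that take place meanwhile.

- **(S1)** Updating $k$ consecutive arcs of the strand in order gives the last of them depth at least $k$.
- **(S2)** If the last arcs of all live strands have depth at least $x$, then subsequently updating $a_1,\ldots,a_k$ in order gives $a_k$ depth at least $x+k$.

The next lemma is the heart of the analysis. A long strand refreshes its output rarely, but each refresh adds correspondingly more depth. All strands therefore advance at a common rate.

**Lemma 5.3 (Circulation)** *For $0\le s\le2\sigma$, after $s$ steps of Phase 3 the last arc of every live strand has depth at least $s/2$.*

**Proof** We use induction on $s$. Fix a live strand of length $\ell$. By (S1), Phase 2 gives its last arc depth at least $\min(\ell,\sigma)$. This suffices if $\ell\ge\sigma$ or $s\le2\ell$.

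Otherwise, put $q=\lfloor s/\ell\rfloor\ge2$. In steps $(q-1)\ell+1,\ldots,q\ell$ the strand updates $a_1,\ldots,a_\ell$ in order. By the induction hypothesis, before these steps the last arcs of all live strands have depth at least $(q-1)\ell/2$. By (S2), the depth of $a_\ell$ after step $q\ell\le s$ is at least
$$\frac{(q-1)\ell}{2}+\ell=\frac{(q+1)\ell}{2}>\frac s2 .$$
■

### 5.3 Optimality of StrandSweep

**Theorem 5.4 (Optimality on Every Graph)** *For every graph $G$ and all integers $p,\tau\ge1$, StrandSweep reaches depth $\tau$ in at most*
$$\left\lceil\frac{2|E|}{p}\right\rceil+(\tau-1)\left(10+\frac{12c}{p}\right) \tag{5.1}$$
*rounds. For $\tau\le D(G)$ this is at most $22\,T(G,p,\tau)$, and*
$$T(G,p,\tau)=\Theta\left(\frac{|E|+c\,\tau}{p}+\tau\right).$$

**Proof** We first check the depths. By Lemma 5.3, when Phase 4 begins the last arcs of all live strands have depth at least $\sigma$. Let $a_k$ be the $k$-th arc of any strand, and consider the processor whose unextended block contains it. If $k>\sigma$, this processor updates $a_{k-\sigma},\ldots,a_k$ in order, and (S1) gives depth at least $\sigma+1$. If $k\le\sigma$, it updates $a_1,\ldots,a_k$ in order, and (S2) gives depth at least $\sigma+k$. So every arc of $H$ has depth at least $\tau$ after Phase 4.

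Child-to-parent arcs have infinite depth. For parent-to-child arcs we use induction over the rounds of Phase 5. Let $(v,u)$ be such an arc and let $(w,v)$ be a predecessor. If $(w,v)$ lies in $H$ or is a child-to-parent arc, it already has depth at least $\tau$. Otherwise $v$ is the child of the edge $\{w,v\}$. Then $v$ had degree one when that edge was chosen, so $\{v,u\}$ was deleted in a strictly earlier round. Hence Phase 5 updates $(w,v)$ before $(v,u)$, and $(w,v)$ has depth at least $\tau$ by induction. By Eq. (4.1), the update gives $(v,u)$ depth at least $\tau$.

We now count rounds. Phases 1 and 5 each take exactly $(|E|-|E(H)|)/p$ rounds, which is an integer. Phase 4 takes at most $\lceil2|E(H)|/p\rceil+\sigma$ rounds. Together these phases take at most $\lceil2|E|/p\rceil+\sigma$ rounds.

Phases 2 and 3 have at most $3\sigma$ steps. In them, a live strand makes $\sigma$ updates if $\ell\ge\sigma$, and $\ell+(2\sigma-\ell)=2\sigma$ updates otherwise. By Lemma 5.1, the number of rounds in these two phases is at most
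$$3\sigma+\frac{2\sigma(3p+6c)}{p}=9\sigma+\frac{12c\sigma}{p}.$$
Adding the two counts gives Eq. (5.1).

Finally, Eq. (5.1) is at most $12(2|E|+c\sigma)/p+10\tau$, which is at most $22\,T(G,p,\tau)$ by Theorem 4.3. The asymptotic formula follows because $c\le|E|$ implies
$$|E|+c\tau\le2|E|+c\sigma\le2(|E|+c\tau).$$
■

Taking $\tau=\tau_\epsilon$ and $c=0$ gives a $\tau_\epsilon$-approximation on any tree with $n$ vertices in $\lceil2(n-1)/p\rceil+10(\tau_\epsilon-1)$ rounds. On any family of graphs with $(c+p)\tau=o(|E|)$, both sides of Eq. (1.1) equal $(1+o(1))\,2|E|/p$.

We can also say how much is lost by the synchronous algorithm, whose $\tau$ iterations take time $\tau\lceil2|E|/p\rceil$.

**Corollary 5.5 (Speedup over Synchronous BP)** *For $1\le\tau\le D(G)$,*
$$\frac{\tau\lceil2|E|/p\rceil}{T(G,p,\tau)}=\Theta\left(\min\left\{\tau,\ \frac{|E|+p}{c+p}\right\}\right).$$
*If $c\ge1$, this ratio is at most $1+2|E|/c$.*

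**Proof** After multiplication by $p$, the numerator is $\Theta(\tau(|E|+p))$ and the denominator is $\Theta((|E|+p)+\tau(c+p))$. This gives the first claim. For the second, the numerator is at most $\tau+2|E|\tau/p$, while Theorem 4.3 gives $T(G,p,\tau)\ge\max\{\tau,c\tau/p\}$. ■

For example, minimum degree three implies $c>|E|/3$. On such graphs no schedule reaches a given depth seven times faster than the synchronous algorithm. An unbounded gap, like the one on chains, requires $c=o(|E|)$.

### 5.4 Scheduling Without Knowledge of $\tau_\epsilon$

An attractive property of Splash is that it does not take $\tau_\epsilon$ as an input. We obtain the same property by doubling, with a starting value chosen to nearly preserve the leading term. Write $A=\lceil2|E|/p\rceil$ and $B=10+12c/p$.

**Theorem 5.6 (Simultaneous Optimality)** *Let $0<\delta\le1$ and $\tau_0=\lceil\delta A/B\rceil$. Run StrandSweep successively with depths $\tau_0,2\tau_0,4\tau_0,\ldots$. For every $\tau\ge1$, this schedule reaches depth $\tau$ within*
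$$(1+\delta)A+(4+1/\delta)B\tau$$
*rounds.*

**Proof** A walk traced within one run is traced by the whole schedule. If $\tau\le\tau_0$, the first run suffices, and it takes at most $A+B(\tau_0-1)\le(1+\delta)A$ rounds.

Otherwise, let $i\ge1$ be least with $2^i\tau_0\ge\tau$. Then $i\tau_0\le2^{i-1}\tau_0<\tau$ and $A\le B\tau_0/\delta$. The number of rounds in the first $i+1$ runs is therefore at most
$$A+iA+2^{i+1}B\tau_0\le A+B\tau/\delta+4B\tau .$$
■

A convergence test requires one pass over the arcs, so testing after each run at most doubles the time.

The dependence on $1/\delta$ is unavoidable. Take $p=1$ and a triangle with $N$ pendant edges at one vertex. Suppose a schedule reaches every depth $\tau$ within $2(1+\delta)|E|+L\tau$ rounds, where $L$ does not depend on $N$. When it first reaches depth one, it has made some number $x\le2\delta|E|+L+6$ of updates on the triangle. By Lemma 4.2 the triangle arcs then have depth at most $x$, and by Eq. (4.2) the $N$ arcs into the leaves have depth at most $x+1$. Reaching depth $x+2$ thus takes at least $2|E|+N$ rounds in total. Hence $N\le2\delta|E|+L(x+2)$, and letting $N\to\infty$ gives $L\ge1/(2\delta)-1$.

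## 6. Nonuniform Requirements

Some regions of a model converge much more slowly than others, as in the denoising experiments of Gonzalez et al. (2009b). In other applications only a few beliefs are wanted (Chechetka and Guestrin, 2010). We now give the optimal time when the required depth varies over the graph and is supplied as an input.

Give each vertex an integer *demand* $\tau(v)\ge0$, with maximum $\tau_{\max}\ge1$. A schedule meets the demands when every arc entering each vertex $v$ has depth at least $\tau(v)$. We assume that some walk of length $\tau(v)$ ends at $v$ whenever $\tau(v)\ge1$. Otherwise $\tau(v)$ can be lowered without changing the requirement. Define
$$h(u)=\max_{v\in V}\bigl(\tau(v)-\operatorname{dist}(u,v)\bigr).$$
Then $\tau(u)\le h(u)\le\tau_{\max}$, and $h$ changes by at most one across an edge. Let $G_j$ be the subgraph formed by the edges having an endpoint $u$ with $h(u)\ge j$, and put
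$$W=|E(G_1)|+\sum_{j=1}^{\tau_{\max}}c(G_j).$$

**Theorem 6.1 (Optimality for Arbitrary Demands)** *For every graph, every choice of demands and every $p$, the least time $T$ in which the demands can be met satisfies*
$$\frac13\left(\frac Wp+\tau_{\max}\right)\le T\le48\left(\frac Wp+\tau_{\max}\right).$$

**Proof** *Lower bound.* Suppose the demands are met. Let $X$ be an edge or a cycle of $G_j$. We claim that some arc of $X$ has depth at least $j$.

Since $X$ contains a vertex with $h\ge j$, there is a vertex $v$ with $\tau(v)-\operatorname{dist}(X,v)\ge j$. Let $u$ be a vertex of $X$ nearest to $v$, and let $a$ be an arc of $X$ entering $u$. A shortest path from $u$ to $v$ meets $X$ only in $u$. So $a$ followed by this possibly empty path is a walk ending at $v$. Its last arc has depth at least $\tau(v)$. Repeated use of Eq. (4.2) shows that $a$ has depth at least $\tau(v)-\operatorname{dist}(u,v)\ge j$, proving the claim.

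Applied to the edges of $G_1$, the claim gives at least $|E(G_1)|$ updates. Applied to the cycles of $G_j$, together with Lemma 4.2, it gives at least $c(G_j)$ updates of level exactly $j$, for each $j$. Hence $2pT\ge W$. Also $T\ge\tau_{\max}$, since a walk of that length is traced. The lower bound follows.

*Upper bound.* For $i=0,\ldots,\lfloor\log_2\tau_{\max}\rfloor$, let $K_i$ be the subgraph formed by the edges having an endpoint $u$ with $2^i\le h(u)<2^{i+2}$. In stage $i$ we execute on $G$ the schedule StrandSweep$(K_i,p,2^{i+1})$, skipping the stage if $K_i$ is empty. Whether a walk is traced depends only on the schedule. Thus stage $i$ traces every walk in $K_i$ of length at most $2^{i+1}$.

We show by induction that after stage $i$, every walk with vertices $u_0,\ldots,u_k$ and $k\le h(u_k)<2^{i+1}$ is traced. For the last stage this implies that the demands are met.

Walks with $h(u_k)<2^i$ are covered by the induction hypothesis, and there are none when $i=0$. So assume $h(u_k)\ge2^i$. For each index $l$,
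$$l\le h(u_k)-(k-l)\le h(u_l)\le h(u_k)+k<2^{i+2}.$$
Let $l$ be the last index with $h(u_l)<2^i$, or let $l=0$ if there is none. The part of the walk up to $u_l$ is either empty or was traced before stage $i$, because $l\le h(u_l)<2^i$. Every remaining arc enters a vertex with $2^i\le h<2^{i+2}$. The remainder is therefore a walk in $K_i$ of length less than $2^{i+1}$, and it is traced during stage $i$. This completes the induction.

By Theorem 5.4, stage $i$ takes at most
$$\frac{2|E(K_i)|}{p}+2^{i+1}\left(10+\frac{12\,c(K_i)}{p}\right)$$
rounds. We have $K_i\subseteq G_{2^i}\subseteq G_1$, each edge lies in at most four of the $K_i$, and $\sum_i2^{i+1}\le4\tau_{\max}$. Since $c(G_j)$ is nonincreasing in $j$,
$$2^{i+1}c(K_i)\le2^{i+1}c(G_{2^i})\le4\sum_{2^{i-1}<j\le2^i}c(G_j).$$
The total time is thus at most
$$\frac{8|E(G_1)|}{p}+\frac{48}{p}\sum_jc(G_j)+40\,\tau_{\max}.$$
■

For a single query at $v$ with demand $\tau$, the graph $G_j$ consists of the edges touching the ball of radius $\tau-j$ around $v$. Up to a constant factor, the optimal work is the size of the largest of these neighborhoods plus the sum of their cycle ranks. Appendix A.3 shows that any choice of demands is exactly equivalent to a set of belief tolerances in a suitable Ising model.

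## 7. Conclusion

We determined, within an absolute constant factor, the optimal parallel time for a $\tau_\epsilon$-approximation on every graph. The bound known for chains holds on all trees, and cycles add a term $c\,\tau_\epsilon/p$ that no schedule can avoid. StrandSweep attains the bound with the exact leading term $2|E|/p$. It extends to unknown $\tau_\epsilon$ and to requirements that vary over the graph.

Several questions remain. The constants multiplying $c(\tau-1)/p$ in our two bounds are $1$ and $12$. We have not modeled communication in distributed memory or unequal update costs. We also do not know whether the residual-driven Splash algorithm itself attains the optimum beyond chains.

## Appendix A. Depth and Actual Error

### A.1 A Model in Which Depth Controls the Error

Let $G$ have maximum degree $\Delta$. On $x\in\{-1,1\}^V$ consider
$$\mathbf P(x)\propto\exp\Big(\sum_{u\in V}x_u+J\sum_{\{u,v\}\in E}x_ux_v\Big),\qquad0<\theta:=\tanh J\le\frac1{2\Delta},$$
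with uniform initial messages. Define the depth of the belief at $v$ to be the least depth of an arc entering $v$.

**Lemma A.1 (Two-Sided Error Bound)** *Belief propagation on this model is a contraction. Under every schedule, the $L_1$ distance of a message or belief of depth $d$ from its fixed point value lies between*
$$\tfrac12(\theta/15)^{d+1}\quad\text{and}\quad2(\Delta\theta)^{d+1}.$$
*Both quantities are zero when $d=\infty$.*

**Proof** Write $m_a(x)\propto e^{y_ax}$. Initially $y_a=0$, and the update is
$$y_a\leftarrow g\Big(1+\sum_{b\in P(a)}y_b\Big),\qquad g(z)=\operatorname{artanh}(\theta\tanh z).$$
We have
$$g'(z)=\frac{\theta\,(1-\tanh^2z)}{1-\theta^2\tanh^2z}\in(0,\theta].$$
The synchronous update is therefore a max-norm contraction in the coordinates $y$, with rate at most $\Delta\theta\le1/2$. Let $y^*$ be its unique fixed point.

Updates preserve the condition that all $y_a$ lie in $[0,J]$, and $J\le2\theta\le1/\Delta$. So all arguments of $g$, including those at the fixed point, lie in $[1,2]$. Since $1-\tanh^22>1/15$, we have $\theta/15\le g'\le\theta$ on this interval. Also $\theta/2\le g(1)\le y_a^*\le2\theta$.

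Put $e_a=y_a^*-y_a$. We claim that whenever $a$ has depth $d$,
$$\frac\theta2\left(\frac\theta{15}\right)^d\le e_a\le2\theta(\Delta\theta)^d. \tag{A.1}$$
This holds initially. By the mean value theorem, an update sets $e_a=g'(\xi)\sum_{b\in P(a)}e_b$ for some $\xi\in[1,2]$. If $P(a)$ is empty, then $e_a=0$ and $d=\infty$. Otherwise, the least depth of a predecessor is $d-1$. Keeping only such a predecessor gives the lower bound in Eq. (A.1). Bounding each of the at most $\Delta$ terms gives the upper bound.

The belief at $v$ is proportional to $e^{zx}$ with $z=1+\sum_w y_{(w,v)}\in[1,2]$. By Eq. (A.1), the parameter of a message or belief of depth $d$ differs from its fixed point value by at least $(\theta/2)(\theta/15)^d$ and at most $2(\Delta\theta)^{d+1}$. The $L_1$ distance between the distributions with parameters $z$ and $z^*$ is $|\tanh z-\tanh z^*|$. The derivative of $\tanh$ lies in $[1/15,1]$ on $[0,2]$, and the lemma follows. ■

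### A.2 Proof of Theorem 4.4

Take $\theta=1/(15\Delta^2)$ and put $\gamma=1/(15\Delta)$. By Lemma A.1, a message of depth $d$ has error between $\frac12\gamma^{2d+2}$ and $2\gamma^{d+1}$. In particular, $\tau_\epsilon$ is finite for every $\epsilon>0$.

Let $0<\epsilon<\gamma^2/2$, and suppose that a message of finite depth $d$ has error at most $\epsilon$. Then $d\ge1$ and
$$\epsilon\ge\tfrac12\gamma^{2d+2}\ge2\gamma^{2d+3}.$$
Hence every message of depth at least $2d+2$ has error at most $\epsilon$, so $\tau_\epsilon\le2d+2\le4d$.

A schedule that makes all messages $\epsilon$-accurate therefore reaches depth $\lceil\tau_\epsilon/4\rceil\le D(G)$. By Theorem 4.3 and $c\le|E|$, its running time is at least
$$\max\left\{\frac{|E|+c\,\tau_\epsilon/4}{p},\ \frac{\tau_\epsilon}4\right\}\ge\frac18\left(\frac{|E|+c\,\tau_\epsilon}{p}+\tau_\epsilon\right).$$
■

### A.3 Demands as Error Tolerances

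Given demands $\tau(v)$, choose $\theta$ so small that
$$2(\Delta\theta)^{j+1}<\tfrac12(\theta/15)^j\quad\text{for }1\le j\le\tau_{\max},$$
and put $\epsilon_v=2(\Delta\theta)^{\tau(v)+1}$. By Lemma A.1, the belief at $v$ is within $\epsilon_v$ of its fixed point value if and only if its depth is at least $\tau(v)$. For this model, Theorem 6.1 therefore gives the optimal time to meet the tolerances $\epsilon_v$, up to its constant factors.
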